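# One Pair of Tokens Is Enough: A Short Proof of the SFT–RFT Forgetting Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a training trajectory must one understand to prove that correct demonstrations cause forgetting? For a linear-softmax policy, Liang, Jin, Balasubramanian and Lai showed that supervised fine-tuning (SFT) makes a perfect classifier err, while reinforcement fine-tuning (RFT) keeps it perfect. We give a self-contained proof of their separation theorem in about a page. It follows the weight difference between two tokens of opposite classes, and one cancellation, that an odd function has zero Gaussian mean, serves both methods. The proof needs neither a semantic–style decomposition nor an expansion of the trajectory, and it gives the same error bound on a longer training interval. As a by-product, we show that the longest such interval grows logarithmically with the number of tokens per class.

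## 1 Introduction

Models fine-tuned on rewards often retain earlier skills better than models fine-tuned on demonstrations (Chen et al., 2026; Shenfeld et al., 2026). Liang et al. (2026) isolate one cause. In their model, several tokens express each answer, and the teacher is always right but likes some of these tokens more than others. Their main result, Theorem 3, says that imitating this teacher creates errors on a task that was already solved, and that maximizing a correctness reward creates none.

Their proof, the only earlier one we know of, has three layers. It first splits the weights into class means and within-class deviations, and derives the dynamics of both parts in two preparatory theorems. It then recombines the parts to find the initial velocity of every token. Finally, it expands the whole trajectory to first order in time, controlling the remainder by a Lipschitz estimate for the matrix-valued update. A prediction, however, is decided by comparing tokens from opposite classes. This suggests a question:

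> *Can the separation be read directly from the update of one such comparison?*

It can. Our contributions are:

- **A short proof at full strength.** We obtain both parts of the separation theorem, with the original hypotheses and error bound, from one-step updates of a weight difference. The threshold on training time improves by a factor greater than $\sqrt{2M}$, where $M$ is the number of tokens per class (Theorem 1).
- **The order of the best threshold.** The original threshold decays like $M^{-1/2}$. Changing one inequality in our proof gives a threshold of order $\log M$, and this order is optimal (Proposition 2). Theorem 1 does not depend on this addition.

We keep two geometric observations of Liang et al. and reprove them: the weights stay in a plane, and the SFT errors include a wedge in that plane. We also share their idea of comparing the current policy with the initial one. The simplification lies in the analysis of the dynamics, which makes up most of their argument.

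**Additional related work:** Appendix A gives further context and the sources of the elementary estimates we use.

## 2 Preliminaries

### 2.1 Problem setup

The model is that of Liang et al. (2026).

**Semantic classes.** The vocabulary $\mathcal A$ is a disjoint union of classes $\mathcal A_0$ and $\mathcal A_1$, each with $M\ge2$ tokens. Fix a unit vector $\mathbf u\in\mathbb R^p$. The correct class of a prompt $\mathbf x\in\mathbb R^p$ is $b^\star(\mathbf x)=\mathbf 1\{\langle\mathbf u,\mathbf x\rangle>0\}$. The reward $R(a,\mathbf x)$ equals $1$ for tokens $a$ in that class and $0$ for the others.

**Tasks.** Task $r\in\{1,2\}$ draws prompts from $N(\boldsymbol\mu_r,\mathbf I_p)$, where $\boldsymbol\mu_r\perp\mathbf u$. We write $\mathbb P_r$ for this law and $\mathbb E$ for expectation under $\mathbb P_2$. The teacher of task 2 has a probability distribution $\rho_b$ on each class $\mathcal A_b$, extended by zero outside it, and demonstrates

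$$q(a\mid\mathbf x)=\rho_{b^\star(\mathbf x)}(a).$$

**Policy.** A matrix $\mathbf W$ with rows $\mathbf w_a\in\mathbb R^p$ gives token $a$ the logit $\langle\mathbf w_a,\mathbf x\rangle$ and the probability

$$\pi_{\mathbf W}(a\mid\mathbf x)=\frac{e^{\langle\mathbf w_a,\mathbf x\rangle}}{\sum_{a'\in\mathcal A}e^{\langle\mathbf w_{a'},\mathbf x\rangle}}.$$

The predicted class is the one containing the largest logit, with ties going to class 0. The error $\mathcal L_r(\mathbf W)$ is the $\mathbb P_r$-probability that the prediction differs from $b^\star(\mathbf x)$.

### 2.2 Learning rules

Let $\bar R_{\mathbf W}(\mathbf x)=\sum_a\pi_{\mathbf W}(a\mid\mathbf x)R(a,\mathbf x)$. A population update on task 2 with step size $\eta>0$ is

$$
\begin{aligned}
\mathbf w_a^+&=\mathbf w_a+\eta\,\mathbb E\bigl[\bigl(q(a\mid\mathbf x)-\pi_{\mathbf W}(a\mid\mathbf x)\bigr)\,\mathbf x\bigr]&&\text{(SFT)},\\
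\mathbf w_a^+&=\mathbf w_a+\eta\,\mathbb E\bigl[\pi_{\mathbf W}(a\mid\mathbf x)\bigl(R(a,\mathbf x)-\bar R_{\mathbf W}(\mathbf x)\bigr)\,\mathbf x\bigr]&&\text{(RFT)}.
\end{aligned}\tag{1}
$$

The first rule is gradient descent on the cross-entropy to the teacher. The second is gradient ascent on the expected reward.

## 3 Main Results

We first state the separation theorem and explain its mechanism (Section 3.1). We then determine how long its error bound remains valid (Section 3.2). Throughout, $\phi$ is the density and $\Phi$ the distribution function of $N(0,1)$.

### 3.1 From a pair of tokens to semantic error

**Theorem 1 (The separation of Liang et al., on a longer interval).** *In the model of Section 2, assume the following.*

*(a) (Common start) The checkpoint $\mathbf W_1$ has $\mathcal L_1(\mathbf W_1)=0$, and its rows take a single value $\boldsymbol\alpha^{(b)}$ on each class $\mathcal A_b$. Put $\gamma:=\|\boldsymbol\alpha^{(1)}-\boldsymbol\alpha^{(0)}\|$.*

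*(b) (Next task) Both $m:=\|\boldsymbol\mu_2\|$ and $\Delta_\rho:=\max_a\rho_1(a)-\max_a\rho_0(a)$ are positive.*

*(c) (Training) The checkpoint $\mathbf W_2$ results from $k\ge1$ updates (1), starting at $\mathbf W_1$. Put $\tau:=k\eta$.*

*Then:*

*(i) (RFT stays perfect) Whatever $\eta$ and $k$ are, RFT has $\mathcal L_1(\mathbf W_2)=\mathcal L_2(\mathbf W_2)=0$.*

*(ii) (SFT errs on both tasks) If*

$$\tau\le\tau_\star:=\frac{m\Delta_\rho}{4(m^2+2)^{3/2}},$$

*then for $r\in\{1,2\}$ SFT has*

$$\mathcal L_r(\mathbf W_2)\ge\int_0^\infty\phi(t)\,\Phi\!\left(\frac{\langle\boldsymbol\mu_r,\boldsymbol\mu_2\rangle}{m}-\frac{4(\gamma+2\tau)\,t}{m\Delta_\rho\tau}\right)\mathrm dt>0.\tag{2}$$

Appendix B.1 contains the complete proof.

Theorem 3 of Liang et al. is this statement with $\tau_\star$ replaced by

$$\tau_0=\frac{m\Delta_\rho}{4(m^2+2)\sqrt{2M}\,(m+2)}<\frac{\tau_\star}{\sqrt{2M}},$$

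so it follows from Theorem 1. As in their statement, the case $\Delta_\rho<0$ is covered by exchanging the classes and replacing $\mathbf u$ by $-\mathbf u$.

To see the mechanism, take one token from each class and consider the difference of their weights. Each update adds $\eta\,\mathbb E[f\,\mathbf x]$ to this difference, for some scalar function $f$ of the prompt. If $f$ is an odd function of $\langle\mathbf u,\mathbf x\rangle$, the increment is parallel to $\mathbf u$. Under RFT, $f$ is such a function at every step. Under SFT, $f$ is a teacher term minus a policy term. The teacher term pushes along $\boldsymbol\mu_2$ at a constant rate. The policy term is initially odd, so for a while it cannot cancel this push, and the decision boundary tilts.

### 3.2 The length of the training interval

With more tokens per class, each token starts with a smaller probability, and the policy takes longer to resist the teacher. The next result measures this effect.

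**Proposition 2 (Logarithmic training interval).** *Assume (a)–(c) and train by SFT.*

*(i) (Validity) The bound (2) also holds whenever $\tau\le\frac14\log(M+1)\,\tau_\star$.*

*(ii) (Sharpness) Fix $\eta\le1/(m^2+2)$ and $k$ with $\tau>1024\log(2M)/(m\Delta_\rho)^2$. Then (2) fails for $r=2$ once $\gamma$ is large enough.*

We prove this in Appendix B.2.

For fixed $\Delta_\rho$ and $m\ge1$, the largest threshold that works for all $\gamma$ and $\eta$ therefore has order $(\log M)/m^2$. Part (ii) concerns the quantitative bound (2). It does not say that the error is zero.

## 4 Conclusion

The separation between SFT and RFT is visible in the weight difference of two tokens from opposite classes. Under RFT this vector only lengthens. Under SFT it acquires a component along the task mean, by a definite amount at each early step. Adding up these steps proves the theorem.

**Limitations.** Like the original theorem, ours assumes population updates and an initial policy that is uniform within each class. We do not revisit the finite-sample results of Liang et al., and Proposition 2 leaves the optimal dependence on $\Delta_\rho$ open.

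## Appendix A. Literature Review

**Explanations of the SFT–RFT gap.** Shenfeld et al. (2026) attribute the gap to the smaller KL movement of online reinforcement learning, and Chen et al. (2026) to the use of on-policy data. Balasubramanian and Kasiviswanathan (2026) analyze forward- and reverse-KL training in a mixture model. The explanation through style, the model, and the bound (2) are due to Liang et al. (2026).

**Sensitivity of softmax.** Inequality (B.3) below is the known $\ell_\infty$ Lipschitz bound for softmax; see Nair (2026) for all $\ell_p$ norms. The multiplicative estimate in Appendix B.2 is the one behind the privacy of the exponential mechanism (McSherry and Talwar, 2007). We derive both where they are used.

**Step-by-step bounds on weights.** Playing a per-step lower bound on one quantity against a per-step upper bound on another is familiar from the perceptron proof of Novikoff (1962). Proposition 2(ii) uses the standard descent inequality (Nesterov, 2004). Liang et al. apply that inequality to the same objective in their Proposition D.1, to show that SFT eventually recovers.

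## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

Put $\hat{\boldsymbol\mu}=\boldsymbol\mu_2/m$, $z=\langle\mathbf u,\mathbf x\rangle$ and $y=\langle\hat{\boldsymbol\mu},\mathbf x\rangle$. Under $\mathbb P_r$, the coordinates $z\sim N(0,1)$ and $y\sim N(\langle\boldsymbol\mu_r,\hat{\boldsymbol\mu}\rangle,1)$ are independent. In particular,

$$\mathbb E[f(z)\,y]=0\qquad\text{for every bounded odd }f.\tag{B.1}$$

**Step 1: reduction to a plane.** The checkpoint $\mathbf W_1$ predicts class 1 on the set $\{\langle\boldsymbol\alpha^{(1)}-\boldsymbol\alpha^{(0)},\mathbf x\rangle>0\}$. By (a), this set agrees almost everywhere with the half-space $\{z>0\}$. Hence $\boldsymbol\alpha^{(1)}-\boldsymbol\alpha^{(0)}=\gamma\mathbf u$ and $\gamma>0$. Subtracting a common vector from all rows changes no probability, prediction or increment, so we may take $\boldsymbol\alpha^{(0)}=\mathbf 0$.

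The rows now start in $V=\operatorname{span}\{\mathbf u,\hat{\boldsymbol\mu}\}$. While they lie in $V$, the scalars multiplying $\mathbf x$ in (1) depend only on $(z,y)$. Under $\mathbb P_2$, the component of $\mathbf x$ orthogonal to $V$ is centered and independent of $(z,y)$, so it contributes nothing to (1). The rows therefore stay in $V$, and from now on we replace $\mathbf x$ by its projection $z\mathbf u+y\hat{\boldsymbol\mu}$. Put

$$S:=\bigl(\mathbb E\|\mathbf x\|^2\bigr)^{1/2}=\sqrt{m^2+2}.$$

**Step 2: RFT lengthens each pair difference.** Suppose that, for some $c>0$, we have $\mathbf w_a-\mathbf w_{a'}=c\mathbf u$ for all $a\in\mathcal A_1$ and $a'\in\mathcal A_0$. This holds at $\mathbf W_1$, and it implies zero error on both tasks. The policy is then uniform within each class, and the correct class has probability $P=1/(1+e^{-c|z|})$.

The RFT scalar in (1) is thus $P(1-P)/M$ for a correct token and its negative for an incorrect one. That is, it equals $f(z)$ on $\mathcal A_1$ and $-f(z)$ on $\mathcal A_0$, where $f(z)=\operatorname{sign}(z)P(1-P)/M$ is odd. By (B.1),

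$$\mathbf w_a^+-\mathbf w_{a'}^+=\bigl(c+2\eta\,\mathbb E[zf(z)]\bigr)\mathbf u .$$

Since $zf(z)\ge0$, the supposition persists. This proves (i).

**Step 3: SFT tilts a pair difference.** Let $a\in\mathcal A_1$ maximize $\rho_1$, let $a'\in\mathcal A_0$ be arbitrary, and put $\mathbf v=\mathbf w_a-\mathbf w_{a'}$. By (1),

$$\mathbf v^+-\mathbf v=\eta\,\mathbb E[(g-h_{\mathbf W})\,\mathbf x],$$

where

$$g=q(a\mid\mathbf x)-q(a'\mid\mathbf x),\qquad h_{\mathbf W}=\pi_{\mathbf W}(a\mid\mathbf x)-\pi_{\mathbf W}(a'\mid\mathbf x).$$

We claim that each of the $k$ steps satisfies

$$\langle\mathbf v^+-\mathbf v,\mathbf u\rangle\le2\eta,\qquad\langle\mathbf v^+-\mathbf v,\hat{\boldsymbol\mu}\rangle\ge\frac{\eta\,m\Delta_\rho}{4}.\tag{B.2}$$

The first inequality holds because $|g-h_{\mathbf W}|\le2$ and $\mathbb E|z|\le1$. For the second, independence of $z$ and $y$ gives

$$\mathbb E[g\,y]=\frac m2\bigl(\rho_1(a)-\rho_0(a')\bigr)\ge\frac{m\Delta_\rho}{2},$$

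so it suffices to show that $\mathbb E[h_{\mathbf W}\,y]\le m\Delta_\rho/4$.

One step moves any row by at most $\eta\,\mathbb E\|\mathbf x\|\le\eta S$. Throughout training, each logit $\ell_i=\langle\mathbf w_i,\mathbf x\rangle$ is therefore within $\varepsilon:=\tau S\|\mathbf x\|$ of its initial value. The log-odds $\ell_i-\log\sum_{j\ne i}e^{\ell_j}$ of token $i$ is then within $2\varepsilon$ of its initial value. The logistic function has slope at most $1/4$, so

$$\bigl|\pi_{\mathbf W}(i\mid\mathbf x)-\pi_{\mathbf W_1}(i\mid\mathbf x)\bigr|\le\varepsilon/2\qquad(i\in\mathcal A).\tag{B.3}$$

Finally, $h_{\mathbf W_1}=\tanh(\gamma z/2)/M$ is odd in $z$. By (B.1) and (B.3),

$$\mathbb E[h_{\mathbf W}\,y]=\mathbb E[(h_{\mathbf W}-h_{\mathbf W_1})\,y]\le\mathbb E\bigl[\varepsilon|y|\bigr]\le\tau S^3\le\frac{m\Delta_\rho}{4},\tag{B.4}$$

where the last inequality is the hypothesis $\tau\le\tau_\star$. This proves (B.2).

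**Step 4: the misclassified wedge.** Initially $\mathbf v=\gamma\mathbf u$. Summing (B.2) over the $k$ steps shows that at $\mathbf W_2$, for every prompt with $z<0<y$,

$$\langle\mathbf v,\mathbf x\rangle\ge-(\gamma+2\tau)|z|+\frac{m\Delta_\rho\tau}{4}\,y .$$

The right side is positive when $y>\kappa|z|$, where $\kappa:=4(\gamma+2\tau)/(m\Delta_\rho\tau)$. Since $a'$ was arbitrary, token $a$ then beats every token of the correct class $\mathcal A_0$. Conditioning on $z=-t$ gives

$$\mathcal L_r(\mathbf W_2)\ge\mathbb P_r\bigl(z<0,\ y>\kappa|z|\bigr)=\int_0^\infty\phi(t)\,\Phi\bigl(\langle\boldsymbol\mu_r,\hat{\boldsymbol\mu}\rangle-\kappa t\bigr)\,\mathrm dt>0,$$

which is (2). $\qquad\blacksquare$

### B.2 Proof of Proposition 2

We keep the notation and the planar reduction of Appendix B.1.

**Part (i): small probabilities move slowly.** If every logit changes by at most $\varepsilon$, the numerator and denominator of a softmax probability each change by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. All initial token probabilities are at most $1/M$, so

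$$\bigl|\pi_{\mathbf W}(i\mid\mathbf x)-\pi_{\mathbf W_1}(i\mid\mathbf x)\bigr|\le\min\Bigl\{1,\frac{e^{2\varepsilon}-1}{M}\Bigr\}\le\frac{2\varepsilon}{\log(M+1)}.$$

The last inequality is immediate when $2\varepsilon\ge\log(M+1)$. Otherwise it says that the convex function $t\mapsto(e^t-1)/M$ lies below its chord on $[0,\log(M+1)]$.

Using this estimate in place of (B.3) replaces $\tau S^3$ in (B.4) by $4\tau S^3/\log(M+1)$. Under the present hypothesis this is at most $m\Delta_\rho/4$. No other step used the bound on $\tau$.

**Part (ii): the weights cannot keep moving at constant speed.** SFT is gradient descent on

$$F(\mathbf W)=-\mathbb E\sum_iq(i\mid\mathbf x)\log\pi_{\mathbf W}(i\mid\mathbf x)\ge0.$$

Every correct token starts with probability at least $1/(2M)$, so $F(\mathbf W_1)\le\log(2M)$. The second derivative of $F$ in a direction $\mathbf A$ is

$$\mathbb E\bigl[\operatorname{Var}_{i\sim\pi_{\mathbf W}(\cdot\mid\mathbf x)}(\mathbf A\mathbf x)_i\bigr]\le\mathbb E\|\mathbf A\mathbf x\|^2\le S^2\|\mathbf A\|_F^2 .$$

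Since $\eta\le1/S^2$, Taylor's theorem gives $\|\mathbf W^+-\mathbf W\|_F^2\le2\eta\,(F(\mathbf W)-F(\mathbf W^+))$. Summing over the steps and applying Cauchy–Schwarz yields

$$\|\mathbf W_2-\mathbf W_1\|_F^2\le2\tau\log(2M).$$

At $\mathbf W_2$, every difference $\mathbf w_a-\mathbf w_{a'}$ with $a\in\mathcal A_1$ and $a'\in\mathcal A_0$ is therefore within $\delta:=2\sqrt{\tau\log(2M)}$ of $\gamma\mathbf u$. An error thus requires $\gamma|z|\le\delta(|z|+|y|)$. Write $y_+=\max(y,0)$, and note that $\mathbb E|y|\le2\,\mathbb Ey_+$ because $\mathbb Ey>0$. For $\gamma>\delta$,

$$\mathcal L_2(\mathbf W_2)\le\mathbb P_2\Bigl(|z|\le\frac{\delta|y|}{\gamma-\delta}\Bigr)\le\frac{4\delta}{\gamma-\delta}\,\phi(0)\,\mathbb Ey_+ .$$

On the other hand, the right side of (2) with $r=2$ equals $\mathbb E[\Phi(y_+/\kappa)-\tfrac12]$. As $\gamma\to\infty$, dominated convergence shows that it is asymptotic to

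$$\frac{m\Delta_\rho\tau}{4\gamma}\,\phi(0)\,\mathbb Ey_+ .$$

Hence (2) fails for all large $\gamma$ if $m\Delta_\rho\tau>16\delta$. This condition is exactly $\tau>1024\log(2M)/(m\Delta_\rho)^2$. $\qquad\blacksquare$
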